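# A SHORT PROOF OF THE LIMIT THEOREM FOR PROJECTION ESTIMATORS ON CLOSED, CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let a parameter belong to a closed, convex subset of a real Hilbert space, and let an initial estimator have a limit distribution after centering and magnification. Fils-Villetard, Guillou and Segers showed that projecting the estimator on the set has the effect of projecting its limit on the tangent cone. The same holds for projections on approximating subsets, provided the approximation error is negligible at the rate of convergence. This note obtains both statements at once from the parallelogram law and the portmanteau theorem. The proof uses neither the differentiability nor the non-expansiveness of projections, and it needs no delta method and no perturbation bound.

*AMS subject classifications:* Primary 62G20; secondary 60B10, 62G05.

*Keywords:* distance function, portmanteau theorem, projection, shape constraint, tangent cone.

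## 1 INTRODUCTION

Suppose that an unknown curve is monotone, convex or non-negative, while the available estimate is not. When the admissible curves form a closed, convex set in a Hilbert space, the estimate can be replaced by the nearest admissible curve. In computations, the search is usually restricted to a finite-dimensional subset. What do these corrections do to the limit distribution?

The main theorem of Fils-Villetard, Guillou and Segers ([8], Theorem 3.4; see also [9]) gives the answer. If the initial estimator has a limit distribution, the new limit is the projection of the old one on the tangent cone at the true parameter. The finite-dimensional version has the same limit when its approximation error is of smaller order than the rate of convergence.

The aim of this note is to give a simpler proof, with no additional assumptions. The idea is to work with distances instead of nearest points. A projection lies in a given closed set exactly when one distance is no larger than another. Distances are continuous in the point and monotone in the set, so this inequality passes directly through a weak limit. It also tolerates a small additive error, so the finite-dimensional version requires no second argument.

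The earlier proofs known to me differentiate the projection operator. The derivative is due to Zarantonello [17]; see also Haraux [12]. It is combined with the delta method for directionally differentiable maps [6, 14]. This is the route taken in [8], relied on by Gudendorf and Segers ([11], section 4), and indicated by Fang and Santos ([7], section 4.2.1). The same derivative underlies the recent small-noise analysis in [1]. Section 3.2 compares the present proof with the most economical version of this route that I know.

The individual devices used here are classical. Magnifying a parameter set into a cone goes back to Chernoff [4]; see also Geyer [10] and, for distances to such sets in finite dimensions, [15], Lemma 7.13. Comparing the optimum over a closed set with the overall optimum is the idea behind the argmax theorem ([16], Lemma 3.2.1 and Theorem 3.2.2), which Cox [5] extends to varying domains. The contribution here is to carry out that comparison with one explicit, decreasing family of closed sets. This handles the varying domain and the approximation error together, without compact sets or tightness of the minimizers.

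All convergence is in the norm topology. As in [8], nothing is claimed about point-wise or uniform convergence of curves.

Section 2 defines the estimators, and section 3 states the theorem. Section 4 works out an example that shows how its hypothesis must be read. The proofs are in the appendix.

## 2 THE ESTIMATORS

Let $\mathbb H$ be a real Hilbert space, not necessarily separable. For $h\in\mathbb H$ and $S\subset\mathbb H$, write
$$d(h,S)=\inf_{x\in S}\|h-x\|,\qquad d(h,\varnothing)=\infty .$$
For non-empty $S$, the triangle inequality gives
$$d(h,S)\le\|h-h'\|+d(h',S),\tag{2.1}$$
so $d(\,\cdot\,,S)$ is continuous.

### 2.1 Projections and distances

The only geometric fact required is the classical projection theorem, in the form that its usual proof delivers.

**Lemma 2.1.** *Let $C\subset\mathbb H$ be non-empty, closed and convex. Every $h\in\mathbb H$ has a unique nearest point $\Pi(h\mid C)$ in $C$, and for every closed $A\subset\mathbb H$,*
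$$\Pi(h\mid C)\in A\quad\Longleftrightarrow\quad d(h,A\cap C)\le d(h,C).\tag{2.2}$$

By (2.2), inverse images of closed sets under $\Pi(\,\cdot\mid C)$ are closed. In particular, projections of random elements are measurable.

### 2.2 The projection estimator and its approximations

The parameter set $\mathcal F\subset\mathbb H$ is closed and convex, and it contains the true parameter $f_0$. Let $\mathcal F_m$, $m\ge1$, be non-empty, closed, convex subsets of $\mathcal F$. In applications they are finite-dimensional, but this plays no role here.

Given initial estimators $\hat f_n$ in $\mathbb H$ and positive integers $m_n$, the projection estimator and its approximation are
$$\hat f_n^{\mathrm p}=\Pi(\hat f_n\mid\mathcal F),\qquad \hat f_{n,m_n}^{\mathrm p}=\Pi(\hat f_n\mid\mathcal F_{m_n}).$$

## 3 ASYMPTOTICS

Random elements are Borel measurable, and $\rightsquigarrow$ denotes convergence in distribution. The one result used without proof is the closed-set form of the portmanteau theorem ([3], Theorem 2.1). In any metric space, $X_n\rightsquigarrow X$ if and only if
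$$\limsup_{n\to\infty}\Pr(X_n\in A)\le\Pr(X\in A)\qquad\text{for every closed set }A.\tag{3.1}$$

### 3.1 Limit distributions

The tangent cone of $\mathcal F$ at $f_0$ is
$$T=T_{\mathcal F}(f_0)=\overline{\{\lambda(f-f_0):\lambda\ge0,\ f\in\mathcal F\}} .$$

**Theorem 3.1.** *Let $0<\varepsilon_n\to0$, and assume that $(\hat f_n-f_0)/\varepsilon_n\rightsquigarrow g$ in $\mathbb H$. Let $\tilde f_n$ be random elements of $\mathcal F$ such that*
$$\|\hat f_n-\tilde f_n\|\le d(\hat f_n,\mathcal F)+\varepsilon_n\eta_n\tag{3.2}$$
*for some random variables $\eta_n=o_p(1)$. Then*
$$\frac{\tilde f_n-f_0}{\varepsilon_n}\rightsquigarrow\Pi(g\mid T).\tag{3.3}$$
*In particular, (3.3) holds*

*(i) for $\tilde f_n=\hat f_n^{\mathrm p}$;*

*(ii) for $\tilde f_n=\hat f_{n,m_n}^{\mathrm p}$, provided that*
$$\|\hat f_n^{\mathrm p}-\Pi(\hat f_n^{\mathrm p}\mid\mathcal F_{m_n})\|=o_p(\varepsilon_n).\tag{3.4}$$

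Statements (i) and (ii) are Theorem 3.4 of [8]. That theorem refers for its hypothesis to a display, (3.1) in [8], which lists both an $O_p$ and an $o_p$ alternative. The $o_p$ alternative is (3.4), and it is the one verified in all three applications in [8]. With the $O_p$ alternative the conclusion is false; see section 4.

### 3.2 Comparison with the delta method

Even when streamlined, the proof by differentiation has five steps. Put $K_t=(\mathcal F-f_0)/t$ for $t>0$.

(a) Find the derivative of the projection in a fixed direction $h$. The shortest way I know, shorter than the one in [8], identifies the difference quotient with $\Pi(h\mid K_t)$. It then uses the convergence of projections on increasing convex sets; see for instance [2].

(b) Prove that projections are non-expansive, by way of their variational inequality, so that the direction may vary with $n$.

(c) Apply the delta method. This rests on the extended continuous mapping theorem, which is proved either by an almost sure representation or by a portmanteau argument with decreasing closed sets ([15], Theorem 18.11).

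(d) Bound the distance between the projections on $\mathcal F$ and on $\mathcal F_{m_n}$, using a triangle inequality and a Pythagorean inequality ([8], Lemma 3.1).

(e) Combine that bound with stochastic boundedness of the initial estimator and Slutsky's lemma.

The proof in the appendix keeps the two elementary facts behind (a): the sets $K_t$ are nested, and minimizing sequences converge. It then makes one portmanteau argument, of the kind already contained in step (c) alone. Steps (b) and (e) disappear, and only the triangle inequality remains of (d). The finite-sample bound in (d), which is not part of the theorem, is therefore not recovered.

### 3.3 Two consequences

The differentiability of the projection ([17]; Lemma 3.3 in [8]) is now the non-random case of the theorem.

**Corollary 3.2.** *If $0<\varepsilon_n\to0$ and $h_n\to h$ in $\mathbb H$, then*
$$\frac{\Pi(f_0+\varepsilon_nh_n\mid\mathcal F)-f_0}{\varepsilon_n}\to\Pi(h\mid T).$$

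The proof also applies where the Hilbert space inequalities in (b) and (d) are unavailable. A Banach space is *uniformly convex* if for every $\alpha>0$ there is $\beta>0$ such that any $a,b$ in the closed unit ball with $\|(a+b)/2\|>1-\beta$ satisfy $\|a-b\|<\alpha$. Examples are the spaces $L^p$ with $1<p<\infty$.

**Corollary 3.3.** *Lemma 2.1 and Theorem 3.1 remain true if $\mathbb H$ is a uniformly convex real Banach space.*

For the non-random differentiability result in Banach spaces, see Phelps [13].

## 4 THE HALF-LINE

Take $\mathbb H=\mathbb R$, $\mathcal F=[0,\infty)$, $\mathcal F_m=[1/m,\infty)$ and $f_0=0$, so that $T=[0,\infty)$. Let $\hat f_n=\varepsilon_nZ$ with $Z$ standard normal, and put $c_n=1/(m_n\varepsilon_n)$. Then $g=Z$ and $\Pi(g\mid T)=Z_+=\max(Z,0)$, while
$$\frac{\hat f_{n,m_n}^{\mathrm p}}{\varepsilon_n}=\max(Z,c_n),\qquad \frac{|\hat f_n^{\mathrm p}-\Pi(\hat f_n^{\mathrm p}\mid\mathcal F_{m_n})|}{\varepsilon_n}=(c_n-Z_+)_+ .$$
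Here condition (3.4) and the conclusion of Theorem 3.1(ii) are both equivalent to $c_n\to0$.

For $\varepsilon_n=1/n$ and $m_n=n$, the approximation error is $O_p(\varepsilon_n)$, but the limit is $\max(Z,1)$. Thus $o_p$ cannot be replaced by $O_p$ in (3.4).

## A PROOFS

### A.1 Proof for section 2

**Proof of Lemma 2.1.** Put $r=d(h,C)$, and call a sequence $x_k\in C$ minimizing if $\|h-x_k\|\to r$. Since $(x_k+x_l)/2\in C$, the parallelogram law gives
$$\|x_k-x_l\|^2\le2\|h-x_k\|^2+2\|h-x_l\|^2-4r^2 .$$
So every minimizing sequence is Cauchy, and its limit is a nearest point in $C$. Two nearest points, taken alternately, form a minimizing sequence and therefore coincide.

If $d(h,A\cap C)\le r$, there is a minimizing sequence inside the closed set $A$, so its limit $\Pi(h\mid C)$ lies in $A$. Conversely, if $\Pi(h\mid C)\in A$, then $A\cap C$ contains a point at distance $r$ from $h$. $\square$

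### A.2 Proofs for section 3

**Proof of Theorem 3.1.** The set $\mathcal F-f_0$ is convex and contains $0$. Hence the convex sets $K_t=(\mathcal F-f_0)/t$ increase as $t\downarrow0$. The closure of their union is $T$. Therefore $T$ is closed and convex, and $d(h,K_t)\downarrow d(h,T)$ for every $h$.

Fix a closed set $A\subset\mathbb H$, and define
$$B_t=\{h\in\mathbb H: d(h,A\cap T)\le d(h,K_t)+t\},\qquad t>0 .$$
These sets are closed. By (2.2), they decrease to $\{h:\Pi(h\mid T)\in A\}$ as $t\downarrow0$.

Put $g_n=(\hat f_n-f_0)/\varepsilon_n$ and $u_n=(\tilde f_n-f_0)/\varepsilon_n$, and note that $u_n\in T$. If $u_n\in A$, $\varepsilon_n\le t$ and $\eta_n\le t$, then (3.2), divided by $\varepsilon_n$, gives
$$d(g_n,A\cap T)\le\|g_n-u_n\|\le d(g_n,K_{\varepsilon_n})+\eta_n\le d(g_n,K_t)+t,$$
that is, $g_n\in B_t$. Since $\varepsilon_n\to0$ and $\Pr(\eta_n>t)\to0$, (3.1) yields
$$\limsup_{n\to\infty}\Pr(u_n\in A)\le\limsup_{n\to\infty}\Pr(g_n\in B_t)\le\Pr(g\in B_t).$$
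As $t\downarrow0$, the right-hand side decreases to $\Pr\{\Pi(g\mid T)\in A\}$. By (3.1), this proves (3.3).

In case (i), condition (3.2) holds with $\eta_n=0$. In case (ii), inequality (2.1) gives
$$\|\hat f_n-\hat f_{n,m_n}^{\mathrm p}\|=d(\hat f_n,\mathcal F_{m_n})\le d(\hat f_n,\mathcal F)+d(\hat f_n^{\mathrm p},\mathcal F_{m_n}),$$
and the last term is $o_p(\varepsilon_n)$ by (3.4). $\square$

**Proof of Corollary 3.2.** Apply Theorem 3.1(i) to $\hat f_n=f_0+\varepsilon_nh_n$. For non-random elements, convergence in distribution is convergence in norm. $\square$

**Proof of Corollary 3.3.** The inner product was used only to show that a minimizing sequence $x_k$ is Cauchy. If $r=0$, this holds because $x_k\to h$.

If $r>0$, put $R_{kl}=\max(\|h-x_k\|,\|h-x_l\|)$. The vectors $(h-x_k)/R_{kl}$ and $(h-x_l)/R_{kl}$ lie in the closed unit ball. Their midpoint has norm at least $r/R_{kl}$, which tends to $1$ as $k,l\to\infty$. Uniform convexity gives $\|x_k-x_l\|/R_{kl}\to0$, and hence $\|x_k-x_l\|\to0$. The rest of both proofs is unchanged. $\square$
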